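# Removing Leads from Causal Availability Terms: Exponential Lower Bounds for Event-Driven Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline can see the future through a timestamp alone: "five days before the next filing" cannot be recognised when that day comes. Fonseca's calculus for look-ahead-freedom computes timestamps with min, max and constant shifts, and takes base timestamps to be fixed by the program. We ask what it costs to drop that assumption. Timestamp terms must then be *causal*, and the evident sound rule is to forbid negative shifts, or *leads*.

We show that this rule is exponentially expensive, over integer time, with shared subterms and shifts written in binary. Some causal terms of size $s$ on two inputs have no lead-free equivalent smaller than $2^{\Omega(s)}$, while size $2^s$ always suffices. With $4k+5$ inputs, a lower bound of $2^{\Omega(s/k)}$ holds against arbitrary monotone causal primitives of arity $k$. If binary monotone causal primitives are supplemented by any monotone operation that waits for all its arguments, the worst case on $m$ inputs is $\Theta(2^m)$ gates. These bounds are unconditional. We also show that deciding causality is coNP-complete for three inputs. The main construction is a term of linear size that evaluates the Cantor staircase.

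## 1 Introduction

An event carries two kinds of information: what happened, and when. A backtest that reads prices five days before a merger announcement exploits the future even if it never opens the announcement. Knowing the date is enough.

Fonseca [1] formulates look-ahead-freedom as non-interference and gives a type-and-effect system for it. Each datum has an availability stamp, and new stamps are computed by *availability terms* built from $\min$, $\max$ and constant shifts of either sign. The soundness proof uses the fact that two runs assign the same stamps. That is appropriate for scheduled data. For filings, news and trades, arrival times are themselves inputs, and an accepted pipeline can leak them (Proposition 1).

For such feeds we need *causal* availability terms: whether the computed time has come must be determined by the arrivals so far. Minimum, maximum and delay preserve this property, so a checker can simply forbid leads. Every causal term can be rewritten to obey this rule. We determine the cost of the rewriting, and show that much richer compositional rules also have exponential cost.

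**Contributions.** Throughout, time is integer-valued and subterms may be shared.

- We construct causal terms of size $6n+4$ on two stamps that require $2^n$ fixed delays in any network without leads. The network may use arbitrary gates that depend only on the order of events (Theorem 2). Up to the constant in the exponent, this matches the upper bound of Theorem 1.
- We prove an exponential lower bound against networks of *arbitrary* monotone causal gates of bounded arity (Theorem 3). Calendar rounding, causal averaging and any other finite stock of such primitives therefore cannot replace leads at polynomial cost.
- We consider the analogue of the rule in [1], under which any monotone computation is allowed once all its arguments have arrived. Together with binary monotone causal gates, it needs $\Theta(2^m)$ gates in the worst case on $m$ stamps (Theorems 1 and 3).
- We show that checking causality is coNP-complete for three stamps. The effect ordering of [1] is coNP-complete for two (Theorem 4).

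The lower bounds concern these compositional disciplines. They do not cover every polynomial-time checker, as Section 8 explains.

## 2 Background and Related Work

### 2.1 Enforcement and Its Overhead

Secure multi-execution [2] enforces non-interference without changing the outputs of secure programs. Algehed and Flanagan [3] prove that black-box enforcement of this kind takes time exponential in the number of principals. Our bounds are of a different kind. The rewriter sees the whole term and has unlimited time, and no small output exists.

### 2.2 Min-Max Functions and Race Logic

Availability terms are min-max functions in the sense of Gunawardena [4]. Lead-free terms are circuits of race logic [5], where a number is represented by the time at which a wire fires. Smith [6] studies causal, shift-invariant functions in that setting, with an additional inhibition gate, and proves expressive completeness through a normal form.

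Retiming [7] removes negative delays when every path has nonnegative total delay. In a causal term, some paths may have negative total and never determine the output. They resemble the false paths of timing analysis, which Keutzer, Malik and Saldanha [8] remove by duplicating gates.

### 2.3 Circuit Lower Bounds

Our separation is analogous to Valiant's theorem on the power of negation in arithmetic circuits [9]. Networks of arbitrary monotone gates are the monotone real circuits of Pudlák [10]. Lower bounds for that model cannot give our separation, because terms with leads belong to it too. We instead count subfunctions, in the spirit of Nečiporuk [11].

Our folding gadget is the iterated tent map familiar from depth separations for neural networks [12]. Here it has to be built without subtraction of variables or scaling. Comparing min-max expressions in unboundedly many variables is known to be coNP-complete [13].

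### 2.4 The Remaining Question

This work explains which causal functions can be expressed, and how to eliminate leads when path sums allow it. We know of no earlier superpolynomial lower bound for eliminating leads from a causal term.

## 3 A Calculus of Event-Driven Availability

### 3.1 Terms

Stamps range over $\mathbb Z\cup\{\infty\}$, where $\infty$ means "never". Terms are given by

$$A ::= x_i \mid A+\delta \mid \min(A,A)\mid \max(A,A),\qquad \delta\in\mathbb Z .$$

This is the availability sublanguage of [1] with binary operations, and without constants or the current epoch. In [1], a subterm is shared by binding a stamped value with $\mathsf{let}$ and reading its stamp.

We regard a term as a directed acyclic graph of min and max nodes, with a shift on each edge and on the output. Its *size* $s$ is the number of these nodes. Its *total shift* $\Lambda$ is the sum of the absolute values of its shifts. It is *lead-free* if no shift is negative. Every term is monotone (nondecreasing in each argument) and commutes with translation of all its stamps.

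### 3.2 Causality

Write $a\approx_t a'$ if $\min(a_i,t+1)=\min(a'_i,t+1)$ for every $i$. This says that the two vectors have the same history up to epoch $t$.

**Definition 1 (Causality).** A function $F$ of stamps is *causal* if, for every integer $t$, $a\approx_t a'$ implies $F(a)\approx_t F(a')$.

Equivalently, the history up to $t$ always determines whether $F\le t$, so $F$ is a stopping time. Causal functions are closed under composition. In particular, lead-free terms are causal.

To connect this with [1], let stamps be inputs. Say that two runs agree up to $t$ if their stamps are related by $\approx_t$ and their store entries available by $t$ coincide.

**Proposition 1.** The rules of [1] accept $\mathsf{decide}_t(\mathsf{asof}(\mathit{store},\min(A-1,t)))$ for every $A$. With stamps as inputs, this pipeline is look-ahead-free if and only if $A$ is causal.

*Proof.* The effect of the read is $\min(A-1,t)$, which is bounded by $t$, so T-Asof and T-Decide apply. The decision is determined by $\min(A-1,t)=\min(A,t+1)-1$ and the entries available by $t$. A store with a different entry at each epoch reveals this number. The claim is now Definition 1. ∎

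### 3.3 Networks

A *network* is an acyclic composition of causal gates. Each wire carries one stamp, which we call its firing time. We use three classes of gates.

**Definition 2 (Timer networks).** A *timer* is a gate $a\mapsto a+d$ with fixed $d\ge1$. An *order gate* is a causal gate, of any arity, that commutes with every strictly increasing map $\mathbb Z\to\mathbb Z$, extended by $\infty\mapsto\infty$. A *timer network* consists of timers and order gates.

Order gates include min, max and the non-monotone gate *inhibit*, which returns $a$ if $a<b$ and $\infty$ otherwise.

**Definition 3 (Monotone gates and barriers).** A *monotone causal gate* is any function that is both monotone and causal. It need not commute with translation, or even be computable. A *barrier* is a monotone gate $G$ with $G(a)\ge\max_i a_i$.

Barriers are automatically causal, since they wait for all their arguments.

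A lead-free term of size $s$ is a timer network with at most $2s+1$ timers. It is also a network of at most $s+1$ monotone causal gates of arity at most two.

A checker might more liberally accept any term whose complete paths all have nonnegative total shift. This saves nothing. Let $p(v)$ be the least total shift from a stamp to node $v$, and replace each $v$ by $v-p(v)$. All edge shifts become nonnegative, and the output shift becomes the least total shift of a complete path. This is retiming [7]. It also shows that every term is a lead-free term followed by a single shift.

## 4 The Cost of a Compositional Discipline

**Theorem 1 (Upper bounds).** Let $A$ be a causal term on $m$ stamps, of size $s$ and total shift $\Lambda$.

(a) $A$ has a lead-free equivalent of size at most $\min\{2^s-1,\ s(2\Lambda+1)\}$. If $A$ is a tree, size $s$ suffices.

(b) $A$ is computed by fewer than $2^{m+1}$ gates, each a barrier or a binary minimum.

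**Theorem 2 (Two stamps).** For all $n\ge1$ and $\lambda_0\ge0$ there is a causal term $C$ on two stamps, of size $6n+4$, with the following property. For every $0\le\lambda\le\lambda_0$, every timer network computing $C+\lambda$ has at least $2^n$ timers. The shifts of $C$ have $O(n+\log(\lambda_0+1))$ bits.

**Theorem 3 (Arbitrary monotone primitives).**

(a) For all $k,n\ge1$ there is a causal term $F$ on $4k+5$ stamps, of size $O(k^2n)$, with the following property. For every $0\le\lambda\le2^n$, every network of monotone causal gates of arity at most $k$ computing $F+\lambda$ has at least $2^{kn}$ gates.

(b) For every $r\ge1$ there is a causal term $H$ on $r+2$ stamps, of size $O(r^2)$ and total shift $\Theta(2^r)$, with the following property. For every $k$, every network computing $H$ from barriers of any arity and monotone causal gates of arity at most $k$ has at least $(2^r-1)/2^k$ gates.

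The lower bounds require the network to be correct only on finite stamps. They show that each bound of Theorem 1 is close to optimal:

| Parameter | Target | Always sufficient | Sometimes necessary |
|---|---|---|---|
| Size $s$ | Lead-free term | $2^s$ | $2^{s/6-O(1)}$ |
| Total shift $\Lambda$ | Lead-free term | $s(2\Lambda+1)$ | $\Omega(\Lambda)$, with $s=O(\log^2\Lambda)$ |
| Stamps $m$ | Barriers and binary monotone causal gates | $2^{m+1}$ | $(2^{m-2}-1)/4$ |

*Proof of Theorem 1.* Let $x^t$ be $x$ with every entry above $t$ replaced by $\infty$. By causality, $A(x)\le t$ if and only if $A(x^t)\le t$.

(a) Unfold $A$ into a tree and push the shifts to the leaves, which become $x_i+o$. The truth of $A(x)\le t$ is obtained by reading min as "or", max as "and", and each leaf as the test $x_i+o\le t$. Moreover,

$$x_i^t+o\le t\iff x_i+\max(o,0)\le t .$$

Replacing every $o$ by $\max(o,0)$ therefore preserves the truth of $A(x)\le t$ for every $t$. Hence it preserves $A$.

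The tree has at most $2^s-1$ internal nodes, and exactly $s$ if $A$ was a tree. Two copies of a node with the same accumulated shift from the output are identical and can be merged. There are at most $2\Lambda+1$ such shifts.

(b) For a nonempty set $I$ of indices, let $A_I$ be $A$ with the stamps outside $I$ set to $\infty$. Then

$$A(x)=\min_{I\ne\emptyset}\ \max\Big(A_I(x),\ \max_{i\in I}x_i\Big).$$

Each argument of the minimum is at least $A(x)$, by monotonicity. If $A(x)=t<\infty$, take $I=\{i:x_i\le t\}$. This set is nonempty because $A(x^t)\le t$ and $A(\infty,\dots,\infty)=\infty$, and its argument is at most $t$. The formula uses $2^m-1$ barriers and $2^m-2$ binary minima. ∎

## 5 Computing with Leads

We distinguish one stamp $q$. Since terms commute with translation, we may evaluate them at $q=0$. We write $[P]$ for the truth value of $P$, as 0 or 1, and put

$$\operatorname{clip}(v;l,h)=\max(l,\min(v,h)).$$

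A clip costs two nodes.

### 5.1 Making a Term Causal

**Lemma 1 (Snapshot).** Let $B$ be any term, and put $\hat x_i=\min(x_i,q+1)$. Then $\max(q,B(q,\hat x))$ is causal.

*Proof.* Take two inputs related by $\approx_t$. If $q>t$ in one, then $q>t$ in both, and both outputs exceed $t$. Otherwise the inputs have the same $q$ and the same $\hat x$, so the outputs are equal. ∎

### 5.2 Halving

Define

$$\operatorname{fold}_c(a,b)=\big(\max(a,b)-c,\ \min(a,b)+c\big).$$

A fold preserves $a+b$ and replaces the difference $a-b$ by $|a-b|-2c$.

**Lemma 2 (Halving).** For $\ell\ge1$, a term of size $2\ell+1$ and total shift $O(2^\ell)$ computes $\lfloor(a+b)/2\rfloor$ for all integers with $|a-b|\le2^\ell$.

*Proof.* If $|a-b|\le4c$, then after $\operatorname{fold}_c$ the difference is at most $2c$ in absolute value. Fold with $c=2^{\ell-2},\dots,2,1$ to reach $|a-b|\le2$. Then $\max(\min(a,b),\max(a,b)-1)$ is the required value. ∎

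Repeated halving divides an $n$-bit number by $2^{\Theta(n)}$ in size $O(n^2)$. To reach linear size, we need to rescale all the digits of a number in a single sweep.

### 5.3 Rescaling Digits

**Lemma 3 (Compaction).** Let $\ell,E,\theta\ge0$ be integers. Let $a_i,h_i$, for $0\le i<\ell$, be positive integers with

$$E+2\sum_{j<i}a_j\le a_i,\qquad 1+\sum_{j<i}h_j\le h_i\le a_i .$$

There is a term $D(v,q)$ of size $6\ell+2$ such that, for all $b\in\{0,1\}^\ell$ and $0\le e\le E$,

$$D\Big(2\sum_i b_ia_i+e,\ 0\Big)=\sum_i b_ih_i+[e>\theta].$$

*Proof.* The term makes two passes.

*First pass: high digits to low.* Put $Q_\ell=q$ and $P_\ell=v$. For $i=\ell-1,\dots,0$, put

$$Q_i=\operatorname{clip}(P_{i+1}-a_i;\ Q_{i+1},\ Q_{i+1}+a_i),$$
$$P_i=\operatorname{clip}(Q_{i+1}+a_i;\ P_{i+1}-a_i,\ P_{i+1}).$$

Let $\rho_i=e+2\sum_{j<i}b_ja_j$, so that $0\le\rho_i\le a_i$ for $i<\ell$. We claim that

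$$Q_i=\sum_{j\ge i}b_ja_j,\qquad P_i=Q_i+\rho_i .$$

This holds for $i=\ell$. Suppose it holds for $i+1$. Then $P_{i+1}=Q_{i+1}+2b_ia_i+\rho_i$.

- If $b_i=0$, then $P_{i+1}\le Q_{i+1}+a_i$. The clips give $Q_i=Q_{i+1}$ and $P_i=P_{i+1}$.
- If $b_i=1$, then $P_{i+1}-a_i\ge Q_{i+1}+a_i$. The clips give $Q_i=Q_{i+1}+a_i$ and $P_i=P_{i+1}-a_i$.

In both cases the claim holds for $i$.

*Second pass: low digits to high.* Put

$$G_0=\operatorname{clip}(P_0-\theta;\ Q_0,\ Q_0+1),$$
$$G_{i+1}=\operatorname{clip}(Q_{i+1}+h_i;\ G_i-a_i+h_i,\ G_i).$$

Let $\sigma_i=[e>\theta]+\sum_{j<i}b_jh_j$, so that $0\le\sigma_i\le h_i$ for $i<\ell$. We claim that $G_i=Q_i+\sigma_i$. This holds for $i=0$, because $P_0=Q_0+e$. Suppose it holds for $i$. The two limits of the next clip are in order because $h_i\le a_i$.

- If $b_i=0$, the upper limit is $Q_{i+1}+\sigma_i\le Q_{i+1}+h_i$, so the clip returns it.
- If $b_i=1$, the lower limit is $Q_{i+1}+h_i+\sigma_i\ge Q_{i+1}+h_i$, so the clip returns it.

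In both cases $G_{i+1}=Q_{i+1}+\sigma_{i+1}$.

Take $D=G_\ell$, which equals $\sigma_\ell$ at $q=0$. We used $3\ell+1$ clips. ∎

Extracting a digit is not a monotone operation, and the term never does it. The first pass records the partial sums $Q_i$. The second uses them as reference levels against which to close the gaps.

With $a_i$ proportional to $3^i$ and $h_i=2^i$, the lemma converts ternary digits 0 and 2 into binary digits 0 and 1. This is the Cantor staircase.

## 6 The Lower Bounds

### 6.1 Timer Networks

While a network waits for its second input, each timer can fire only once. Away from those firing times, the network cannot tell one epoch from the next.

**Lemma 4 (Quiet intervals).** Consider a timer network with inputs $(x,q)$, and let $u\ge1$ and $M\ge0$. Suppose that on input $(0,\infty)$ no timer fires in $[u,u+M+1]$. If the output on $(0,u)$ is $u+j$ with $0\le j\le M$, then the output on $(0,u+1)$ is $u+1+j$.

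*Proof.* For a wire $p$, let $\bar p$ be its firing time on $(0,u)$, replaced by $\infty$ if it exceeds $u+M$. Let $\bar p'$ be its firing time on $(0,u+1)$, replaced by $\infty$ if it exceeds $u+M+1$. Let $\tau(t)=t$ for $t<u$ and $\tau(t)=t+1$ for $t\ge u$.

We prove $\bar p'=\tau(\bar p)$ by induction through the network. It holds for the two inputs.

Consider a timer with input $p$. There are three cases.

- If $\bar p<u$, then $p$ fires at $\bar p$ on $(0,u+1)$ by induction, and on $(0,\infty)$ by causality. The timer thus fires at the same time in all three runs. That time lies outside $[u,u+M+1]$, so the claim holds.
- If $u\le\bar p\le u+M$, then the timer fires exactly one epoch later on $(0,u+1)$ than on $(0,u)$. The cutoff is also one epoch later.
- If $\bar p=\infty$, both truncated outputs are $\infty$.

Now consider an order gate. By causality, its truncated output is unchanged when its inputs are truncated. It commutes with $\tau$, and $\tau(t)\le u+M+1$ exactly when $t\le u+M$. The claim follows.

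Applying the claim to the output wire proves the lemma. ∎

*Proof of Theorem 2.* Put $K=2^n+\lambda_0$ and $L=3^nK$. Apply Lemma 3 with

$$\ell=n,\qquad a_i=3^iK,\qquad h_i=2^i,\qquad E=1,\qquad\theta=0 .$$

Its hypotheses hold, since $1+K(3^i-1)\le3^iK$ and $2^i\le3^iK$. Define

$$C(x,q)=\max\big(q,\ D(\min(x,q+1)+L,\ q)\big).$$

This term has size $6n+4$ and is causal by Lemma 1.

For $b\in\{0,1\}^n$, put

$$u_b=L-1-2\sum_i b_ia_i,\qquad N_b=\sum_i b_i2^i .$$

Then $u_b\ge K-1\ge1$. Translating so that $q=0$, and using Lemma 3 with $e=1$ and with $e=0$, gives

$$C(0,u_b)=u_b+N_b+1,\qquad C(0,u_b+1)=(u_b+1)+N_b .$$

Suppose a timer network computes $C+\lambda$. Since $N_b+1+\lambda\le K$, Lemma 4 applies with $M=K$. Its conclusion fails at $u=u_b$, so some timer fires in $[u_b,u_b+K+1]$ on input $(0,\infty)$.

Distinct $u_b$ differ by at least $2K>K+1$. The $2^n$ intervals are therefore disjoint, and each needs its own timer. ∎

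**A simpler example.** An exponential gap already occurs for a plain embargo rule. Release a report $\lfloor(L-(q-x))/K\rfloor$ epochs after its arrival $q$, where $x$ is the previous arrival and $0\le q-x\le L$. Take $K=2^{n+1}$ and $L=2^nK$. Lemmas 1 and 2 give a causal term of size $O(n^2)$, by halving $n+1$ times against $q$. Lemma 4, with $M=2^n$ and $u=L-jK$ for $1\le j<2^n$, shows that $2^n-1$ timers are necessary.

### 6.2 Monotone Networks

A general gate can remember an old arrival time exactly, so Lemma 4 no longer applies. Monotonicity still limits how often the gate's response to new arrivals can change.

**Lemma 5 (Few residuals).** Let $W=\{t_0,\dots,t_1\}$ consist of $w$ epochs. Let a network of $S$ monotone causal gates of arity at most $k$ compute $F(x,y)$, where $y$ is a vector of stamps. For $x<t_0$, put

$$R_x=\{y:\ y_i\ge t_0\text{ for all }i,\ \ F(x,y)\le t_1\}.$$

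There are at most $1+Sw(w+1)^k$ distinct sets $R_x$. If $w=1$, the same bound holds when some gates are barriers of any arity.

*Proof.* For a wire $p$, let $\pi_p(x)$ be its firing time on $(x,\infty,\dots,\infty)$ if that time is below $t_0$, and $\infty$ otherwise. This is nondecreasing in $x$. By causality, for any $y$ with all entries at least $t_0$, the wire fires before $t_0$ on $(x,y)$ exactly when $\pi_p(x)$ is finite. In that case it fires at $\pi_p(x)$.

Let $G$ be a gate with input wires $p_1,\dots,p_j$. For $t\in W$ and $a\in(W\cup\{\infty\})^j$, define the bit

$$\beta_{G,t,a}(x)=\big[\,G(\min(\pi_{p_1}(x),a_1),\dots,\min(\pi_{p_j}(x),a_j))\le t\,\big].$$

Each bit is nonincreasing in $x$, so it changes at most once. There are at most $Sw(w+1)^k$ bits. They divide the range of $x$ into at most $1+Sw(w+1)^k$ intervals, on each of which all bits are constant. We show that $R_x$ is constant on each interval.

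Fix $y$. Identify each wire $p$ with its firing time on $(x,y)$. Define its *view* $\tilde p$ to be $\max(p,t_0)$ if $p\le t_1$, and $\infty$ otherwise. Then

$$p\approx_{t_1}\min(\pi_p(x),\tilde p).$$

By causality, a gate $G$ fires by $t\in W$ exactly when $\beta_{G,t,(\tilde p_1,\dots,\tilde p_j)}(x)=1$. So the bits and the views of a gate's inputs determine the view of its output.

The views of the network's inputs do not depend on $x$, since $\tilde x=t_0$. By induction, no view depends on the choice of $x$ within an interval. The view of the output decides whether $y\in R_x$.

Finally, let $w=1$ and let $G$ be a barrier. It fires by $t_0$ exactly when all its input views equal $t_0$ and $\beta_{G,t_0,(t_0,\dots,t_0)}(x)=1$. One bit therefore suffices for $G$, whatever its arity. ∎

We now build terms with exponentially many residuals. They add a binary number, supplied by recent arrivals, to a number encoded in one old arrival time. For a bit string $b$, write $\langle b\rangle_\gamma=\sum_{i\ge0}b_i\gamma^i$.

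*Proof of Theorem 3(b).* The stamps are $q,x,z_0,\dots,z_{r-1}$, and hats are as in Lemma 1. Put $g_0=\hat x+2^r$. Obtain $g_{j+1}$ by applying Lemma 2 to $g_j$ and $\hat z_j$, with $\ell=r-j$. Let $H=\max(q,g_r)$. This term is causal, has size $O(r^2)$ and has total shift $\Theta(2^r)$.

Take $q=0$, $z\in\{0,1\}^r$ and $x=v-2^r$, where $0\le v<2^r$. By induction,

$$g_j=\Big\lfloor\frac{v+\sum_{i<j}2^iz_i}{2^j}\Big\rfloor\in[0,2^{r-j}],$$

so each use of Lemma 2 is within its range. Consequently $H\le0$ exactly when $v+\langle z\rangle_2<2^r$.

This holds for exactly $2^r-v$ strings $z$. The $2^r$ choices of $x$ thus give distinct residuals for $W=\{0\}$. Lemma 5 yields $1+2^kS\ge2^r$. ∎

To make the size linear in the exponent, we add $n$ bits at a time and use Lemma 3 to discard the digits already processed.

**Lemma 6 (Block addition).** For $n\ge1$ and $\ell\ge0$, there is a term in $g,z,q$ of size $O(n+\ell)$ with the following property. Let $b,\zeta\in\{0,1\}^n$, $b'\in\{0,1\}^\ell$ and $c\in\{0,1\}$. At $q=0$, the term maps

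$$g=8^n\langle b'\rangle_8+\langle b\rangle_8+c,\qquad z=\langle\zeta\rangle_8$$

to $\langle b'\rangle_8+c'$, where $c'=[\langle b\rangle_2+\langle\zeta\rangle_2+c\ge2^n]$.

*Proof.* Put $U=(8^n-1)/7$, which is odd, and $a_i=8^{n+i}/4$. Since $|g-z|\le8^{n+\ell}$, Lemma 2 computes

$$\Big\lfloor\frac{g+z}2\Big\rfloor=2\sum_i b'_ia_i+e,\qquad e=\Big\lfloor\frac{\langle b\rangle_8+\langle\zeta\rangle_8+c}2\Big\rfloor\le U,$$

in size $O(n+\ell)$.

Apply Lemma 3 to this value with $h_i=8^i$, $E=U$ and $\theta=(U-1)/2$. The conditions on $h_i$ are immediate, and

$$U+2\sum_{j<i}a_j\le\frac{8^{n+i}+8^n}{14}\le a_i .$$

The result is $\langle b'\rangle_8+[e>\theta]$. It remains to show that $[e>\theta]=c'$.

Put $d_i=b_i+\zeta_i-1\in\{-1,0,1\}$. Then $e>\theta$ exactly when $\sum_i d_i8^i+c>0$. Likewise, $c'=1$ exactly when $\sum_i d_i2^i+c>0$. In either base, the inequality holds if the highest nonzero $d_i$ is $1$, fails if it is $-1$, and reduces to $c=1$ if all $d_i$ vanish. So the two conditions agree. ∎

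*Proof of Theorem 3(a).* Put $r=4k+3$ and $U=(8^n-1)/7$. The stamps are $q,x,z_0,\dots,z_{r-1}$. Start with $g_0=\hat x+8^{rn}$. Obtain $g_{j+1}$ by applying Lemma 6 to $g_j$ and $\hat z_j+U-1$, with $\ell=(r-1-j)n$. Let $F=\max(q,g_r)$. This term is causal by Lemma 1, and has size $O(r^2n)=O(k^2n)$.

Let $b,\zeta\in\{0,1\}^{rn}$, and split $\zeta$ into blocks $\zeta^0,\dots,\zeta^{r-1}$ of length $n$, lowest first. Take

$$q=0,\qquad x=\langle b\rangle_8-8^{rn},\qquad z_j=\langle\zeta^j\rangle_8+1-U .$$

Then $x<1-U\le z_j\le1$, so the hats have no effect. Lemma 6 propagates the carry through the $r$ blocks. Hence

$$F+\lambda\le\lambda\iff\langle b\rangle_2+\langle\zeta\rangle_2<2^{rn}.$$

For each $b$, exactly $2^{rn}-\langle b\rangle_2$ strings $\zeta$ satisfy this. Thus $F+\lambda$ has at least $2^{rn}$ residuals for $W=\{1-U,\dots,\lambda\}$.

This window has $w=U+\lambda\le8^n-1$ epochs. Lemma 5 gives

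$$S\ \ge\ \frac{2^{rn}-1}{(8^n-1)\,8^{kn}}\ =\ \frac{2^{kn}\,8^{(k+1)n}-1}{(8^n-1)\,8^{kn}}\ \ge\ 2^{kn}.\qquad∎$$

## 7 The Complexity of Exact Checking

One could avoid rewriting by accepting exactly the causal terms. This is intractable unless P = NP. As in [1], write $A\sqsubseteq B$ if $A\le B$ on all stamps.

**Theorem 4 (Exact checking).** For terms with sharing and binary shifts:

(a) deciding $A\sqsubseteq B$ is coNP-complete, even with two stamps;

(b) deciding causality is coNP-complete, even with three stamps.

*Proof.* *Membership.* By translation, a counterexample may be taken to be an input with $B\le0<A$, or a pair $x\approx_0x'$ with $A(x)\le0<A(x')$. Let $\Lambda$ bound the total shifts. Clamping each entry to $[-\Lambda,\Lambda+1]$ preserves $\approx_0$ and every leaf test $x_i+o\le0$. So there is a counterexample of polynomial length.

*Hardness of (a).* Let $\phi$ be a CNF formula in $n$ variables. Put $(P_1,Q_1)=(x,y)$ and

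$$(P_{i+1},Q_{i+1})=\operatorname{fold}_{2^{n-i}}(P_i,Q_i)\qquad(1\le i<n).$$

Represent the $i$th variable by $P_i$ and its negation by $Q_i$. Let $A$ be the minimum, over clauses, of the maximum of the literals in the clause. Let $B=\max_i\min(P_i,Q_i)$.

Suppose $\phi$ is unsatisfiable. On any input, call variable $i$ true when $P_i\ge Q_i$. Some clause is false, and each of its literals has value $\min(P_i,Q_i)$ for the corresponding $i$. Hence $A\le B$.

Suppose instead that $\phi$ has a satisfying assignment. The differences $d_i=P_i-Q_i$ obey $d_{i+1}=|d_i|-2^{n-i+1}$. Choose

$$d_n=\pm1,\qquad d_i=\pm(d_{i+1}+2^{n-i+1}),$$

with signs given by the assignment. Downward induction gives $0<|d_i|<2^{n-i+2}$. Each bracket is therefore positive, and $x-y=d_1$ realises the chosen signs. All the pairs have the same midpoint $\mu$, and $A>\mu>B$.

*Hardness of (b).* Add one constant to both $A$ and $B$, large enough to make every path sum nonnegative. Both terms are then causal, by Section 3.3. With a third stamp $z$, put

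$$F=\max(B,\min(A,z-1)).$$

If $A\sqsubseteq B$, then $F=B$ is causal. Otherwise choose $x,y$ with $A>B$, and put $t=B$. Then $z=t+1$ gives $F=t$, whereas $z=\infty$ gives $F=A>t$. These inputs agree up to $t$, so $F$ is not causal. ∎

One of the two stamps in (a) can be the current epoch. General effect comparison in [1] is therefore hard already for terms in $t$ and a single $\mathsf{av}(x)$.

The particular test $\varphi\sqsubseteq t$ used for acceptance in [1] remains easy. Over $\mathbb Z$, monotonicity and translation reduce it to one evaluation: set $t=0$, set every other leaf to $\infty$, and check that the result is at most 0.

## 8 Discussion

**Where the cost comes from.** Theorem 1 shows that an exponential gap needs both sharing and large shifts. With a few small shifts, forbidding leads is cheap. The gap arises when one term relates very different time scales. Our bounds count gates and timers. They do not say that the hard terms are slow to evaluate on a computer with a clock and ordinary arithmetic.

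**Why the gates are restricted.** Lemma 4 allows non-monotone logic but requires fixed delays. Lemma 5 allows arbitrary dependence on past times but requires monotonicity. A gate free of both restrictions could announce, at time $q$, any chosen binary digit of $q-x$. Its response would change exponentially often, and neither argument would apply.

**What a better checker needs.** Our hard terms are causal for a visible reason, namely Lemma 1. A checker with a rule for that lemma accepts them without rewriting. Such a rule treats a whole subterm at once, including its dependence on stamps that have not arrived. Theorem 3(b) shows that this cannot be imitated at polynomial cost by monotone causal primitives of small arity, even together with barriers.

**Limitations and open problems.** We do not know whether some sound polynomial-time checker accepts a polynomial-size equivalent of every causal term. Theorem 4 does not settle this, because the checker need not recognise the original term. We also leave open the best constant in the exponent for lead-free terms, which lies between $1/6$ and $1$.

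## 9 Conclusion

Once arrival times are inputs, the terms that compute availability must themselves be checked for look-ahead. Forbidding leads is sound and can express every causal term. Its worst-case size is $2^{\Theta(s)}$, already for two stamps, and no finite collection of monotone causal primitives makes the cost polynomial. An event-driven extension of the calculus of [1] that keeps its terms small will need rules beyond these compositional ones.
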